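# EXACT SAMPLING OF BOUNDED-REWARD RLHF POLICIES FROM MISSPECIFIED AND PERSISTENT JUDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise comparisons can drive a sampler for a KL-regularized policy directly. Existing constructions assume that the judge follows the Bradley–Terry model and answers independently whenever a pair is repeated. A deterministic language-model judge does not behave this way. The usual RLHF pipeline needs neither assumption, because it fits a Bradley–Terry reward to whatever verdicts it receives.

We show that the policy this pipeline would produce, with infinite data and an unrestricted reward model, can be sampled exactly from finitely many comparisons. The judge may be deterministic and intransitive, and the response space may be infinite. We assume known bounds $R$ on the range of the fitted reward and $C$ on the density of the target policy relative to the reference. At inverse temperature $\beta$, the expected number of comparisons and reference draws is at most $e^{O(R)}C(1+\beta)^2/\log C$. The main tool is a bounded, exactly unbiased estimator of the fitted reward whose cost does not depend on the number of responses.

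For fixed $R$ and $3\le C\le e^{\beta R/4}$, we prove a matching lower bound on comparisons that holds even for a Bradley–Terry judge with independent repeats. In this regime, misspecification and persistence change the worst-case number of comparisons by at most a constant factor. All bounds count queries and do not charge for computation.

## 1 INTRODUCTION

Reinforcement learning from human feedback (RLHF) fits a reward to pairwise comparisons and then tilts a reference policy toward high reward (Ouyang et al., 2022). Anonymous (2027) asks whether comparisons can replace the fitted model. Their Repeated-Win Pairwise Sampler (RWPS) accepts a proposal after $m$ wins against the current response. On a finite candidate set, with independent Bradley–Terry verdicts, its stationary law is the KL-regularized policy at temperature $1/m$. They leave misspecified preferences and growing candidate sets open.

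The assumption on the judge is essential to that construction. A judge that never changes its verdict awards $m$ wins exactly when it awards one. The transition kernel of RWPS is then the same for every $m$, and the temperature has no effect.

The RLHF pipeline still has a well-defined target for such a judge. With unlimited data, it finds the reward that minimizes the population logistic loss and tilts by that reward. This reward solves a nonlinear system with one equation per response, and each of its values depends on the verdicts for all pairs. Fitting on a finite sample gives only an approximation.

We prove that this target can nevertheless be sampled exactly, at an expected cost independent of the size of the response space. The sampler uses the judge in one way only: it compares a response with a new draw from the reference policy, which it then discards.

### 1.1 Contributions

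The upper bounds assume a known bound $R$ on the range of the fitted reward. The sampler also assumes a known coverage bound $C$.

- **Exact access to the fitted reward.** For any judge satisfying the range bound, we estimate the fitted reward of a given response with no bias, with output of size $O(R)$, and with $e^{O(R)}$ expected queries (Theorem 3.1). Such a judge can therefore be converted into an exact Bradley–Terry judge with independent repeats.
- **Exact sampling at every temperature.** We sample the RLHF policy with $e^{O(R)}C(1+\beta)^2/\log C$ expected queries (Theorem 4.2). If the judge has persistent Bradley–Terry noise and the reference policy has no atoms, the output follows the optimal policy for the true utility (Corollary 4.3).
- **Lower bounds.** For $3\le C\le e^{\beta R/4}$, every exact sampler needs $\Omega(C\beta^2/\log C)$ comparisons on some well-specified instance. For fixed $\beta<1$, exponential dependence on $R$ is necessary. For fixed $C$ and $R$, persistence raises the number of reference draws from $O(\beta)$ to $\Omega(\beta^2/\log\beta)$ as $\beta$ grows (Theorem 5.1).

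### 1.2 Related work

**Sampling from comparisons.** The closest works are Anonymous (2027) and Fotakis et al. (2022). The latter draws exact samples from a finite Bradley–Terry weight vector using independent comparisons of random pairs, at a cost that grows with the number of items. Chayti et al. (2026) study unbiased estimation of utility gaps from noisy comparisons. These works assume that verdicts are generated from a utility. For general preferences, Koriyama & Liang (2026) and Hosseini et al. (2026) adopt different targets, based on a Markov chain and a Nash equilibrium. To our knowledge, no earlier method samples the RLHF policy exactly from a misspecified or persistent judge at a cost independent of the response space.

**Fitted rewards and persistent noise.** Siththaranjan et al. (2024) show that the fitted reward orders responses by Borda score, a structure that we use. Chatterjee et al. (2011) analyze a contracting iteration for the analogous likelihood equations of random graphs. Simons & Yao (1999) prove consistency of Bradley–Terry estimation with a bounded number of games per pair. Braverman & Mossel (2008) study sorting when comparisons cannot be resampled.

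**Exact simulation.** Our constructions are Bernoulli factories in the sense of Keane & O'Brien (1994) and Nacu & Peres (2005). Dughmi et al. (2017) sample exponential weights over finitely many coins. We borrow Poisson product estimators (Beskos et al., 2006), the two-coin algorithm (Gonçalves et al., 2017), randomized telescoping sums (Rhee & Glynn, 2015), and random-walk solvers for linear systems (Forsythe & Leibler, 1950). The preprint arXiv:2612.35381 also removes the bias of an estimated normalizer, in a study of Gaussian tilts.

## 2 PROBLEM FORMULATION

**Responses and judge.** We fix one prompt, since all results apply prompt by prompt. Responses lie in a standard Borel space $\mathcal S$, and we can draw independently from a reference policy $q$. When $\mathcal S$ is finite, $q$ has full support.

A *judge* is a measurable function $p:\mathcal S^2\to[0,1]$ with $p(s,t)+p(t,s)=1$. Given the past, a comparison of $s$ with $t$ favors $s$ with probability $p(s,t)$. This includes deterministic judges, for which $p(s,t)\in\{0,1\}$ whenever $s\ne t$. We assume no transitivity.

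The *win rate* of $s$ is $b(s):=\int p(s,t)\,q(dt)$. A *win coin* for $s$ compares $s$ with a new draw from $q$ and discards that draw. Successive win coins are independent Bernoulli$(b(s))$ variables, even if the judge is deterministic.

**Fitted reward.** Let $\sigma(z):=1/(1+e^{-z})$. For a bounded function $f$, define the population loss and the residual

$$
\mathcal L(f):=-\iint p(s,t)\log\sigma(f(s)-f(t))\,q(ds)\,q(dt),\qquad
G(f)(s):=b(s)-\int\sigma(f(s)-f(t))\,q(dt).
$$

The loss is convex, and its derivative in a direction $v$ is $-\int G(f)v\,dq$. A *fitted reward* is a bounded function $r$ such that

$$
G(r)\equiv0,\qquad \int r\,dq=0. \tag{1}
$$

Up to null sets, it is the unique centered minimizer of $\mathcal L$. For a Bradley–Terry judge $p(s,t)=\sigma(u(s)-u(t))$, it is the centered utility $u$. Exchanging $s$ and $t$ shows that

$$
\int G(f)\,dq=0\quad\text{for every }f. \tag{2}
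$$

**Policy objective.** For a temperature $\tau>0$, let $\beta:=1/\tau$ and $J_f(\pi):=\int f\,d\pi-\tau\,\mathrm{KL}(\pi\|q)$. The *RLHF policy* is the maximizer of $J_r$:

$$
\pi^*(ds):=\frac{e^{\beta r(s)}}{Z}\,q(ds),\qquad Z:=\int e^{\beta r}\,dq.
$$

It also minimizes the population loss of direct preference optimization (Rafailov et al., 2023), which is $\mathcal L$ evaluated at $\tau\log(d\pi/dq)$.

**Assumptions.** Write $\operatorname{osc}f:=\sup f-\inf f$. The sampler knows numbers $R\ge1$ and $C\ge3$ such that:

- **(A1)** A fitted reward exists, and $\operatorname{osc}r\le R$.
- **(A2)** For every $s$, we have $e^{\beta r(s)}\le CZ$.

Under (A1), condition (A2) always holds with $C=\max\{3,e^{\beta R}\}$. Condition (A1) can fail, for example for a noiseless total order. On a finite space, label smoothing restores it for every judge: flipping each verdict with probability $\eta$ gives $p\ge\eta$.

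**Proposition 2.1 (Smoothing bounds the fitted reward).** *If $\mathcal S$ is finite and $p\ge\eta>0$ everywhere, then (A1) holds with $R=(8/\eta)\log(2/\eta)$, regardless of $|\mathcal S|$ and $q$.*

The proof is in Appendix B.1.

**Sequential task.** A procedure may adaptively draw responses, request comparisons, and use private randomness. Its *cost* is the expected number of draws plus comparisons. Computation, including exact real arithmetic, is free. An *estimator of $f$ with bound $A$* takes an input $s$ and returns a variable in $[-A,A]$ with mean exactly $f(s)$. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and $c_0,c_1,\ldots$ are absolute constants.

## 3 UNBIASED ESTIMATION OF THE FITTED REWARD

**Theorem 3.1 (Exact access to the fitted reward).** *Under (A1), there is an estimator of $r$ with bound $c_0R$ and cost $e^{O(R)}$ on every input. The procedure depends only on $R$ and uses the judge only through win coins. Consequently, for any $s$ and $t$, independent Bernoulli$(\sigma(r(s)-r(t)))$ variables can be generated at cost $e^{O(R)}$ each.*

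Appendix B.2 gives the proof, which has two parts.

**Gradient descent as a Markov chain.** Consider the population iteration

$$
f_{j+1}:=f_j+\tfrac12g_j,\qquad g_j:=G(f_j). \tag{3}
$$

For bounded $f$ and $\tilde f$, put $f^\xi:=(1-\xi)f+\xi\tilde f$ and $k_{f,\tilde f}(s,t):=\int_0^1\sigma'(f^\xi(s)-f^\xi(t))\,d\xi$. Then

$$
G(\tilde f)(s)-G(f)(s)=-\int k_{f,\tilde f}(s,t)\big[(\tilde f-f)(s)-(\tilde f-f)(t)\big]\,q(dt). \tag{4}
$$

Write $k_j:=k_{f_j,f_{j+1}}$. Equations (2) and (4) give, for every constant $\gamma$,

$$
g_{j+1}(s)=\int\left[\Big(1-\frac{k_j(s,t)}2\Big)g_j(s)+\frac{k_j(s,t)-\gamma}{2}\,g_j(t)\right]q(dt). \tag{5}
$$

If $k_j\ge\gamma>0$, the weights are nonnegative and sum to $1-\gamma/2$. Thus $g_{j+1}$ can be estimated by one Markov transition followed by one call to the estimator of $g_j$. The bounds of these estimators decay geometrically, so the entire series $f_0+\frac12\sum_jg_j$ can be estimated by selecting a random term.

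**Correcting a pilot fit.** Starting from $f_0=0$ gives an estimator $\mathsf{Slow}$, which is always unbiased but has a doubly exponential cost bound. Starting from a pilot $\nu$ for the distribution of rewards gives a procedure $\mathsf{Fast}_\nu$ of cost $e^{O(R)}$, which is unbiased when the pilot is accurate. Algorithm 1 combines them through a randomized check. The check rarely fires overall, but it fires with probability $\alpha\ge1/2$ on any inaccurate pilot.

**Algorithm 1** Checked reward estimator

Require: response $s$, range bound $R$. Every call uses new randomness.

1. Choose a pilot $\nu$ from a histogram of estimated win rates.
2. Set $V\leftarrow\mathsf{Fast}_\nu(s)$, and check $\nu$ against a second histogram.
3. If the check fires, use further checks to form a bounded variable $W$ whose mean is $1/\alpha$ whenever $\alpha\ge1/2$. Set $V\leftarrow V+W\,(\mathsf{Slow}(s)-\mathsf{Fast}_\nu(s))$.
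4. Return $V$.

## 4 EXACT SAMPLING OF THE POLICY

Replace $C$ by $\min\{C,\max\{3,e^{\beta R}\}\}$. This preserves (A2) and does not increase $C/\log C$. Set

$$
h:=\beta r,\qquad L:=\log C,\qquad \lambda:=\max\{L,c_0\beta R\}=O(1+\beta R),\qquad M:=\log(CZ).
$$

Theorem 3.1 supplies an estimator of $h$ with bound $\lambda$. We call each use of it a *reward call*. Note that $\sup h\le M$ and $|M|\le2\lambda$.

### 4.1 Rejection sampling with an unknown normalizer

If $M$ were known, we could accept a draw $s\sim q$ with probability proportional to $e^{h(s)-M}$. We first estimate $M$.

**Lemma 4.1 (Normalizer estimate).** *Under (A1) and (A2), there is an estimate $\widehat M\in[-2\lambda,2\lambda]$ with $\mathbb E\,e^{|\widehat M-M|}\le c_1$. It uses $O(C\lambda^2/L)$ reward calls and $O(C\lambda)$ further draws.*

Appendix C.2 proves the lemma. A realized estimate $m$ may be too small, in which case $e^{h(s)-m}$ can exceed one. We compensate with the factor

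$$
\rho(m):=c_1^{-1}\,\mathbb E\min\{1,e^{m-\widehat M}\}\le e^{m-M}. \tag{6}
$$

One new copy of $\widehat M$ suffices to flip a coin of bias $\rho(m)$. The product $\rho(m)e^{h(s)-m}$ is proportional to $e^{h(s)}$ and is at most one for *every* $m$. An error in $m$ therefore affects only the running time.

**Algorithm 2** Exact policy sampler

Require: temperature $\tau$, bounds $R$ and $C$.

1. Draw $m\leftarrow\widehat M$.
2. Repeat $\lceil C\rceil$ times: draw $s\sim q$, and return it with probability $e^{-c_2}\rho(m)e^{h(s)-m}$.
3. If no response was returned, go to line 1.

Appendix C.1 constructs the coin in line 2 and specifies $c_2$.

### 4.2 Guarantees for the sampler

**Theorem 4.2 (Exact sampling).** *Under (A1) and (A2), for every $\beta>0$, Algorithm 2 terminates almost surely and returns a response with law exactly $\pi^*$. In expectation, it makes $O(C(1+\beta R)^2/\log C)$ reward calls and $O(C(1+\beta R))$ further draws. Its total cost is at most*

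$$
e^{O(R)}\,\frac{C(1+\beta)^2}{\log C}.
$$

A *persistent Bradley–Terry judge* with utility $u$ draws one independent Bradley–Terry verdict for each unordered pair of distinct responses, and repeats it on later requests. Let $\pi^u$ be the maximizer of $J_u$.

**Corollary 4.3 (Persistent noise).** *Consider such a judge with $\operatorname{osc}u\le R$ and $d\pi^u/dq\le C$.*

*(a) If $q$ has no atoms, successive runs of Algorithm 2 return independent samples from $\pi^u$. The probability here includes the judge's verdicts.*

*(b) Suppose $|\mathcal S|=K<\infty$, $\delta\in(0,1)$, and*

$$
\varepsilon:=\frac{\|q\|_2\sqrt{\tfrac12\log(2K/\delta)}}{\sigma'(R+1)}\le\tfrac12\min\{1,\tau\}.
$$

*With probability at least $1-\delta$, the realized judge satisfies (A1) and (A2) with parameters $R+1$ and $eC$. On that event, the output law $\widehat\pi$ of Algorithm 2 with these parameters, conditional on all verdicts, satisfies $J_u(\pi^u)-J_u(\widehat\pi)\le\beta\varepsilon^2/2$.*

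In part (b), the gap bound is proportional to $\|q\|_2^2$, the probability that two reference draws coincide. Appendix C.3 gives the proof.

## 5 LOWER BOUNDS

The lower bounds use only well-specified judges.

**Theorem 5.1 (Necessary comparisons and draws).** *Let $q$ be uniform on $[0,1]$. Consider a sampler that returns an exact sample from $\pi^u$ for every Bradley–Terry utility with $\operatorname{osc}u\le R$ and $d\pi^u/dq\le C$. Each statement below holds in expectation on some such instance.*

*(a) If $3\le C\le e^{\beta R/4}$, the sampler makes at least $C\beta^2/(8\log C)$ comparisons.*

*(b) If $\beta<1$, it makes at least $\beta^2e^{(1-\beta)R}/(4e)$ comparisons.*

*(c) If $\beta\ge2$, the judge is persistent, and only drawn responses may be compared or returned, it makes $\Omega(\beta^2/\log\beta)$ draws.*

*Parts (a) and (b) hold both with independent repeats and with a persistent judge.*

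Appendix D gives the proof. For fixed $R$, part (a) and Theorem 4.2 show that the minimax number of comparisons has order $C\beta^2/\log C$ in the stated range. This order is the same for Bradley–Terry judges and for arbitrary judges satisfying (A1) and (A2).

Part (c) shows where persistence does have a price. With independent Bradley–Terry repeats, fix an anchor $s_0$. Then $u(s)-u(s_0)=\operatorname{logit}p(s,s_0)$, and Lemma A.1(a,b) gives an estimator of it with bound $c_0R$ that makes no draws. With this estimator, Algorithm 2 needs only $O(C(1+\beta R))$ draws. For fixed $C$ and $R$, persistence therefore raises the number of draws from at most linear to nearly quadratic in $\beta$, and Theorem 4.2 is within a factor $O(\log\beta)$ of the best possible.

## 6 CONCLUSION

Under range and coverage bounds, the infinite-data RLHF policy can be sampled exactly without a correct preference model, independent repeats, or a finite candidate set. For a fixed reward range, the number of comparisons has optimal order in the regime of Theorem 5.1(a).

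The sampler reproduces the RLHF policy, including any shortcomings that policy has under misspecification. Our constants are large, and we make no claim of practical efficiency. It remains open whether the factor $e^{O(R)}$ can be made polynomial when $\beta\ge1$.

## REFERENCES

Anonymous. Adaptive pairwise-feedback sampling for multi-prompt KL-regularized policies. Submission to ICLR, 2027.

A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 2006.

M. Braverman and E. Mossel. Noisy sorting without resampling. In *SODA*, 2008.

S. Chatterjee, P. Diaconis, and A. Sly. Random graphs with a given degree sequence. *Annals of Applied Probability*, 2011.

E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

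L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

*The dimension-free query complexity of exact Gaussian tilting.* arXiv:2612.35381, 2026.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

G. E. Forsythe and R. A. Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 1950.

D. Fotakis, A. Kalavasis, and C. Tzamos. Perfect sampling from pairwise comparisons. In *NeurIPS*, 2022.

F. B. Gonçalves, K. Łatuszyński, and G. O. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. *Brazilian Journal of Probability and Statistics*, 2017.

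H. Hosseini, D. Mandal, and D. Zhang. Inference-time Nash alignment. arXiv:2609.08082, 2026.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

T. Koriyama and T. Liang. A Markov chain approach to preference alignment. arXiv:2606.22652, 2026.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

L. Ouyang et al. Training language models to follow instructions with human feedback. In *NeurIPS*, 2022.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. In *NeurIPS*, 2023.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

G. Simons and Y.-C. Yao. Asymptotics when the number of parameters tends to infinity in the Bradley–Terry model for paired comparisons. *Annals of Statistics*, 1999.

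A. Siththaranjan, C. Laidlaw, and D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. In *ICLR*, 2024.

## A OPERATIONS ON BOUNDED ESTIMATORS

Every subroutine call uses new randomness, and the decision to make it depends only on earlier results. The cost of a collection of calls is therefore at most their expected number times the largest cost of one call. We use this throughout.

**Lemma A.1 (Basic operations).** *Suppose calls return independent copies of a variable $V\in[-A,A]$ with unknown mean $z$.*

*(a) **Smooth maps.** Let $\phi\in C^4(\mathbb R)$ vanish outside $[-a,a]$, with $|\phi|\le B$ and $|\phi^{(4)}|\le Ba^{-4}$. Using at most $1+A^2/a^2$ expected calls, we can produce a variable with bound $O(B)$ and mean $\phi(z)$.*

*(b) **Compression at level $a$.** Using at most $1+A^2/a^2$ expected calls, we can produce a variable with bound $c_0a$, where $c_0\ge1$. Its mean is $z$ whenever $|z|\le a$.*

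*(c) **Exponential coin.** We can flip a coin of bias $e^{z-A}$ with $2A$ expected calls.*

*(d) **Logistic coin.** If $A\ge1$, we can flip a coin of bias $\sigma(z)$ with $O(A^2/(1+|z|))$ expected calls.*

In (b), the bound and the number of calls hold even when $|z|>a$.

*Proof.* (a) Write $\phi(z)=\int\widehat\phi(\omega)e^{i\omega z}\,d\omega$. The direct bound and four integrations by parts give $|\widehat\phi(\omega)|\le O(B)\,\varrho(\omega)$, where $\varrho(\omega):=\frac32a(1+a|\omega|)^{-4}$. This is a probability density with second moment $a^{-2}$.

Draw $\omega\sim\varrho$, and set $x:=A^2\omega^2$ and $y:=\sqrt{x^2+x}\le x+\frac12$. Draw $N\sim\mathrm{Poisson}(y)$ and form

$$
U:=e^{y-x}\prod_{j=1}^N\frac{x+i\omega V_j}{y}.
$$

Each factor in the product has modulus at most one, so $|U|\le e^{1/2}$. The Poisson generating function gives $\mathbb E[U\mid\omega]=e^{i\omega z}$. Return the real part of $U\widehat\phi(\omega)/\varrho(\omega)$. The expected number of calls is $\mathbb Ey\le\frac12+A^2/a^2$.

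(b) Apply (a) to $\phi(v)=v\chi(v/a)$, where $\chi$ is a fixed smooth function equal to one on $[-1,1]$ and supported in $[-2,2]$.

(c) Make $\mathrm{Poisson}(2A)$ calls, and mark call $j$ with probability $(A-V_j)/(2A)$. No call is marked with probability $e^{z-A}$.

(d) Let $n:=\lceil A\rceil$. Applying (c) to $V/n$ gives a coin of bias $e^{z/n-1}$. Repeatedly choose between this coin and a coin of bias $e^{-1}$ with equal probabilities, and flip the chosen one. The first success comes from the former with probability $\sigma(z/n)$, after $O(1)$ expected calls.

Use these $\sigma(z/n)$-coins to run a $\pm1$ walk from zero until it reaches $\pm n$. By the gambler's ruin formulas, it ends at $n$ with probability $\sigma(z)$. Its expected duration is $n\tanh(z/2)/\tanh(z/(2n))$, interpreted as $n^2$ at $z=0$. Since $|z|\le n$, this is $O(n^2/(1+|z|))$. □

## B PROOFS FOR THE FITTED REWARD

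### B.1 Bounding the range under smoothing

*Proof of Proposition 2.1.* Since $p\ge\eta$ and $q$ has full support, $\mathcal L(f)\to\infty$ as $\operatorname{osc}f\to\infty$. A fitted reward therefore exists.

Fix $z\in[\min r,\max r)$ and let $B:=\{r\le z\}$. Draw $s$ from $q$ conditioned on $B$, and independently draw $t$ from $q$ conditioned on $B^c$. Integrate $G(r)=0$ over $B$. The pairs inside $B$ cancel, leaving

$$
\mathbb E\,\sigma(r(s)-r(t))=\mathbb E\,p(s,t)\ge\eta.
$$

Put $D:=\log(2/\eta)$, so that $\sigma(-D)\le\eta/2$. Then $r(t)-r(s)\le D$ with probability at least $\eta/2$. On that event, both rewards lie within $D$ of $z$. One of $B$ and $B^c$ has mass at least $1/2$, so $q(|r-z|\le D)\ge\eta/4$. Integrating over $z$ gives $(\eta/4)\operatorname{osc}r\le2D$. □

### B.2 Constructing the reward estimator

We use the following lemma, proved in Appendix B.3.

**Lemma B.1 (Completing the iteration).** *Assume (A1), and fix $A_0\ge1$. There is a number $\Gamma\ge1$, depending only on $R$ and $A_0$, with $\Gamma\le e^{O(R)}A_0^2$ and the following property.*

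*Let $\operatorname{osc}f_0\le4R$. Suppose we have an estimator of $f_0$ with bound $A_0$, and a procedure $\mathsf G_0$ with outputs in $[-a,a]$, where $0<a\le1$. Suppose both cost at most $T\ge1$ on every input. Then there is a procedure with bound $2A_0+e^{O(R)}$ and cost at most $3Te^{a\Gamma}$ on every input. If $\mathsf G_0$ is unbiased for $G(f_0)$, this procedure is unbiased for $r$.*

*Proof of Theorem 3.1.*

**Step 1: Parametrize the pilots.** Let $\mathcal N$ be the set of probability measures on $[-R,R]$ whose support has diameter at most $R$. For $\nu\in\mathcal N$, define

$$
\Phi_\nu(z):=\int\sigma(z-y)\,\nu(dy),\qquad\Psi_\nu:=\Phi_\nu^{-1}.
$$

Let $\mu_\nu$ be the image of $\nu$ under $\Phi_\nu$. It is supported on $I:=[\sigma(-R),\sigma(R)]$. Let $\mu$ be the law of $b(s)$ for $s\sim q$. By (1), $b$ takes values in $I$, and $\mu=\mu_{\nu^*}$, where $\nu^*\in\mathcal N$ is the law of $r(s)$.

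Since $\sigma(z-R)\le\Phi_\nu(z)\le\sigma(z+R)$, we have

$$
|\Psi_\nu(v)-\operatorname{logit}v|\le R,\qquad 0<\Psi_\nu'(v)\le\frac1{\sigma'(|\operatorname{logit}v|+2R)}. \tag{7}
$$

The first four derivatives of $\Phi_\nu$ are $O(1)$. Hence $\Psi_\nu$ and its first four derivatives are bounded by $e^{O(R)}$ on $[\sigma(-R-1),\sigma(R+1)]$. Multiply $\Psi_\nu$ by a cutoff supported in this interval and equal to one on $I$, with first four derivatives bounded by $e^{O(R)}$.

Lemma A.1(a), applied to win coins, now gives an estimator of $f^\nu:=\Psi_\nu\circ b$. It has cost $O(1)$ and a bound $A_0=e^{O(R)}$ that does not depend on $\nu$. By (7), $\operatorname{osc}f^\nu\le4R$. Fix $\Gamma=e^{O(R)}$ from Lemma B.1 for this $A_0$.

The definitions give $b(s)=\Phi_\nu(f^\nu(s))=\int\sigma(f^\nu(s)-\Psi_\nu(v))\,\mu_\nu(dv)$. Therefore

$$
G(f^\nu)(s)=\int\sigma\big(f^\nu(s)-\Psi_\nu(v)\big)\,(\mu_\nu-\mu)(dv).
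$$

By (7) and $\frac14e^{-|z|}\le\sigma'(z)\le\frac14$, the integrand is $e^{3R}$-Lipschitz on $I$. In terms of the Wasserstein distance $W_1$,

$$
\|G(f^\nu)\|_\infty\le e^{3R}\,W_1(\mu_\nu,\mu). \tag{8}
$$

**Step 2: Define the slow and fast procedures.** For $\mathsf{Slow}$, apply Lemma B.1 with $f_0=0$, $a=1$ and $T=2$, taking $\mathsf G_0$ to be a win coin minus $1/2$. It is unbiased for $r$, has bound $e^{O(R)}$, and costs at most $6e^\Gamma$.

Set $\epsilon:=(5c_0e^{3R}\Gamma)^{-1}$, and call $\nu$ *accurate* if $W_1(\mu_\nu,\mu)\le5\epsilon$. To estimate $G(f^\nu)(s)$, draw $t\sim q$ and subtract a logistic coin for $f^\nu(s)-f^\nu(t)$ from a win coin for $s$. This has bound one and cost $e^{O(R)}$.

Let $\mathsf G_0$ be its compression at level $5e^{3R}\epsilon$. Then $\mathsf G_0$ has bound $a=1/\Gamma$ and cost $e^{O(R)}$. By (8), it is unbiased if $\nu$ is accurate. Lemma B.1 with $f_0=f^\nu$ yields $\mathsf{Fast}_\nu$. Its bound and cost are $e^{O(R)}$ for every $\nu$, and it is unbiased for $r$ if $\nu$ is accurate.

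**Step 3: Choose and check the pilot.** A *histogram* $\widehat\mu$ is obtained by drawing $n$ responses, averaging $n$ win coins for each, and taking the empirical law of these averages.

Replacing the averages by the true win rates moves this law by at most $1/(2\sqrt n)$ in expected $W_1$ distance. The empirical law of the true win rates is within $1/(2\sqrt n)$ of $\mu$ in expectation, because $W_1$ is the $L^1$ distance between distribution functions. Changing one average changes $W_1(\widehat\mu,\mu)$ by at most $1/n$. With $n:=\lceil4\Gamma/\epsilon^2\rceil$, the bounded-differences inequality gives

$$
\Pr\big(W_1(\widehat\mu,\mu)>\epsilon\big)\le e^{-n\epsilon^2/2}\le e^{-\Gamma}\le\tfrac12. \tag{9}
$$

A histogram costs $e^{O(R)}$.

The family $\{\mu_\nu:\nu\in\mathcal N\}$ is totally bounded in $W_1$. Fix a finite $\epsilon$-net within it, depending only on $R$. The pilot $\nu$ indexes the net element closest to a histogram $\widehat\mu$. A *check* draws a new histogram $\widehat\mu'$ and fires if $W_1(\mu_\nu,\widehat\mu')>4\epsilon$.

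If both histograms are within $\epsilon$ of $\mu$, then $W_1(\mu_\nu,\widehat\mu)\le2\epsilon$ and the check does not fire. Its overall firing probability is thus at most $2e^{-\Gamma}$. For any fixed inaccurate $\nu$, its firing probability $\alpha$ is at least $1/2$, by (9).

**Step 4: Remove the remaining bias.** Fix a smooth compactly supported function $\zeta$ with $\zeta(v)=1/v$ on $[1/2,1]$. Apply Lemma A.1(a) to independent checks of $\nu$. This gives the variable $W$ of Algorithm 1, with bound $O(1)$ and mean $\zeta(\alpha)$, from $O(1)$ expected checks.

Let $\bar f(s)$ be the mean of $\mathsf{Fast}_\nu(s)$. The output of Algorithm 1 satisfies

$$
\mathbb E[V\mid\nu]=\bar f(s)+\alpha\zeta(\alpha)\big(r(s)-\bar f(s)\big).
$$

If $\nu$ is accurate, then $\bar f=r$. Otherwise $\alpha\zeta(\alpha)=1$. In both cases, $\mathbb E[V\mid\nu]=r(s)$.

The call to $\mathsf{Slow}$ contributes at most $2e^{-\Gamma}\cdot6e^\Gamma=12$ to the cost. The remaining steps cost $e^{O(R)}$, and $|V|\le e^{O(R)}$. Since $|r|\le R$, compression at level $R$ gives the claimed estimator. The last assertion of the theorem follows from Lemma A.1(d). □

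### B.3 Summing the gradient iteration

*Proof of Lemma B.1.* Set $A:=6c_0R$, $\gamma:=e^{-A}/4$ and $\theta:=1-\gamma/2$. Then $\sigma'(z)\ge\gamma$ whenever $|z|\le6R$. Define $f_j$ and $g_j$ by (3).

**Step 1: Show that the iteration converges.** Let $d_j:=f_j-r-\int f_0\,dq$. By (2), $\int d_j\,dq=0$. Equation (4), with $k:=k_{r,f_j}$, gives

$$
d_{j+1}(s)=\int\left[\Big(1-\frac{k(s,t)}2\Big)d_j(s)+\frac{k(s,t)}2\,d_j(t)\right]q(dt).
$$

This is an average of values of $d_j$, so $\operatorname{osc}d_j\le\operatorname{osc}d_0\le5R$. Consequently $\operatorname{osc}f_j\le6R$ for all $j$, and both $k$ and $k_j$ are at least $\gamma$. Subtracting $\frac\gamma2\int d_j\,dq=0$ from the display gives $\|d_{j+1}\|_\infty\le\theta\|d_j\|_\infty$. Thus $f_j$ converges uniformly to $f_\infty:=r+\int f_0\,dq$.

**Step 2: Construct the estimators.** We define procedures $\mathsf F_j$ and $\mathsf G_j$, with $|\mathsf G_j|\le a\theta^j$.

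For $0\le j\le\infty$, the procedure $\mathsf F_j(s)$ first calls the estimator of $f_0(s)$. It then selects an index $i\ge0$ with probability $\frac\gamma2a\theta^i$, or no index with the remaining probability $1-a$. If it selects $i<j$, it adds $\mathsf G_i(s)/(\gamma a\theta^i)$ to its output. Hence $|\mathsf F_j|\le A_0+1/\gamma$. If $\mathsf G_i$ is unbiased for $g_i$ for all $i<j$, then $\mathsf F_j$ is unbiased for $f_j$.

The procedure $\mathsf G_{j+1}(s)$ draws $t\sim q$ and $\xi\sim\mathrm{Uniform}[0,1]$. With these fixed, it compresses the procedure

$$
(1-\xi)\big(\mathsf F_j(s)-\mathsf F_j(t)\big)+\xi\big(\mathsf F_{j+1}(s)-\mathsf F_{j+1}(t)\big)
$$

at level $6R$. The result has bound $A$ and some mean $z$. Since $1/\sigma'(z)=2+e^z+e^{-z}$,

$$
\sigma'(z)-\gamma=\sigma(z)\,\sigma(-z)\Big(1-\tfrac12e^{-A}-\tfrac14e^{z-A}-\tfrac14e^{-z-A}\Big).
$$

Lemma A.1(c,d) provides a coin for each factor, the last being the complement of a mixture of three coins. Multiplying by a known coin of bias $1/(2-\gamma)$ gives a coin of bias $(\sigma'(z)-\gamma)/(2-\gamma)$. On heads, return $\theta\,\mathsf G_j(t)$. On tails, return $\theta\,\mathsf G_j(s)$.

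The recursion is well founded, because $\mathsf F_{j+1}$ calls only $\mathsf G_0,\ldots,\mathsf G_j$. The bound $|\mathsf G_{j+1}|\le a\theta^{j+1}$ is immediate.

Suppose $\mathsf G_0,\ldots,\mathsf G_j$ are unbiased. By Step 1, the compression preserves the mean. Averaging over $\xi$, the probability of heads given $t$ is $(k_j(s,t)-\gamma)/(2\theta)$. The mean of $\mathsf G_{j+1}(s)$ is then the right side of (5). By induction, if $\mathsf G_0$ is unbiased, so is every $\mathsf G_j$, and hence so is $\mathsf F_\infty$.

**Step 3: Bound the cost.** By Lemma A.1, the coin in Step 2 uses $O(A^2(A_0+1/\gamma)^2)$ expected calls to $\mathsf F_j$ and $\mathsf F_{j+1}$, whether or not these are unbiased. Let $\Lambda$ be this bound plus one, to account for the draw of $t$. The costs of $\mathsf F_j$ and $\mathsf G_j$ are at most $F_j$ and $H_j$, where

$$
F_0=H_0=T,\qquad F_{j+1}=F_j+\tfrac\gamma2a\theta^jH_j,\qquad H_{j+1}=H_j+\Lambda F_{j+1}.
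$$

The sequence $F_j$ is nondecreasing, so $H_j\le(j+1)\Lambda F_j$. The cost of $\mathsf F_\infty$ is therefore at most

$$
\lim_jF_j\le T\prod_{j\ge0}\Big(1+\tfrac\gamma2a\Lambda(j+1)\theta^j\Big)\le T\exp(2a\Lambda/\gamma),
$$

using $\sum_j(j+1)\theta^j=4/\gamma^2$. Put $\Gamma:=2\Lambda/\gamma$. On input $s$, the required procedure draws $t\sim q$ and returns $\mathsf F_\infty(s)-\mathsf F_\infty(t)$. □

## C PROOFS FOR THE POLICY SAMPLER

### C.1 Exactness and expected cost

*Proof of Theorem 4.2.* We use Lemma 4.1, which is proved in Appendix C.2.

**Step 1: Construct the acceptance coin.** Fix $m$ and $s$, and write $z:=h(s)-m$ and $x:=\rho(m)e^z$. By (6) and (A2), $x\le1$. One reward call estimates $z$ with bound $3\lambda$.

Repeat the following experiment until it returns a value. Flip a $\sigma(z)$-coin, and return zero on tails. On heads, flip a $\rho(m)$-coin, and return one if it succeeds. The result equals one with probability

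$$
v=\frac{\sigma(z)\rho(m)}{1-\sigma(z)+\sigma(z)\rho(m)}=\frac x{1+x}\le\frac12.
$$

In expectation, this uses at most $1+e^z$ logistic coins and $e^z$ coins of bias $\rho(m)$.

Apply Lemma A.1(a) to a fixed smooth compactly supported function equal to $-\log(1-v)$ on $[0,1/2]$. Let $c_2$ be the resulting bound. Lemma A.1(c) then gives a coin of bias $e^{-c_2}/(1-v)$. Its product with one more $v$-coin has bias $e^{-c_2}x$, as line 2 requires. The construction uses $O(1)$ expected $v$-coins.

**Step 2: Prove exactness.** Call one execution of lines 1–2 a *round*. Given $m$, a single trial returns a response in a measurable set $B$ with probability

$$
a(m)\,\pi^*(B),\qquad a(m):=e^{-c_2}\rho(m)\,\frac{e^{M-m}}C.
$$

Thus a round that returns a response returns one with law $\pi^*$.

By Markov's inequality, $e^{|\widehat M-M|}\le2c_1$ with probability at least $1/2$. Whenever $e^{|m-M|}\le2c_1$, this gives $\rho(m)\ge1/(8c_1^3)$ and hence $a(m)=\Omega(1/C)$. Each round therefore succeeds with probability $\Omega(1)$. The rounds are independent, so their expected number is $O(1)$, and the final output has law $\pi^*$.

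**Step 3: Bound the cost of a round.** For $s\sim q$ and $m\sim\widehat M$,

$$
\mathbb E\,e^z=\mathbb E\,e^{M-m}/C\le c_1/C.
$$

A round therefore computes $O(1)$ copies of $\widehat M$ in expectation, including those used by the $\rho(m)$-coins. Lemma 4.1 bounds their cost.

For the logistic coins, treating $z\le-L/2$ and $z>-L/2$ separately gives

$$
\frac{1+e^z}{1+|z|}\le\frac4L+2\sqrt C\,e^z.
$$

By Lemma A.1(d), these coins use $O\big(C\lambda^2(L^{-1}+C^{-1/2})\big)=O(C\lambda^2/L)$ expected reward calls per round. The proposals use at most $\lceil C\rceil$ draws. The theorem follows from $\lambda=O(1+\beta R)$ and Theorem 3.1. □

### C.2 Estimating the normalizer

We use median elimination (Even-Dar et al., 2006). Given sampling access to $n$ distributions on $[0,1]$, it finds one whose mean is within $\epsilon$ of the largest, with probability at least $1-\delta$, using $O(n\epsilon^{-2}\log(1/\delta))$ samples. We take $\delta=0.01$. After rescaling, accuracy $\ell\le2\lambda$ in $h$ takes $O(n\lambda^2/\ell^2)$ reward calls.

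*Proof of Lemma 4.1.* Write $w:=e^h/Z$, so that $\int w\,dq=1$ and $w\le C$.

**Step 1: Obtain a coarse estimate at scale $\ell\in[L,2\lambda]$.** Since $\pi^*(w\ge1/2)\ge1/2$, we have $q(w\ge1/2)\ge1/(2C)$. Draw $\lceil10C\rceil$ responses. With probability at least $0.99$, their largest value of $h$ lies in $[M-L-\log2,\,M]$.

Run median elimination with accuracy $\ell$. Then estimate the winner's value of $h$ to within $\ell$, with probability at least $0.99$, by averaging reward calls. The result is within $4\ell$ of $M$ with probability at least $0.9$. It uses $O(C\lambda^2/\ell^2)$ reward calls and $O(C)$ draws.

**Step 2: Obtain a fine estimate.** We estimate $M$ to within an absolute constant $c_3$, with probability at least $0.9$, using $O(C\lambda^2/L^2)$ reward calls and $O(C)$ draws. If $C\le3^8$, Step 1 with $\ell=L$ suffices.

Otherwise, let $g:=\lfloor C^{1/4}\rfloor$, $n_1:=\lceil10^3\sqrt C\rceil$ and $n_2:=\lceil10^4C/g\rceil$. Draw responses $s_1,\ldots,s_{n_1}$, and also $n_2$ groups of $g$ responses each. Select a winner $t_j$ in group $j$ by median elimination with accuracy $L/8$. Consider

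$$
S:=\frac1{n_1}\sum_iw(s_i)+\frac1{n_2}\sum_j\frac{w(t_j)}g.
$$

Since $\mathbb ES\le2$, we have $S\le200$ with probability at least $0.99$.

For a lower bound on $S$, we use Chebyshev's inequality in the following form. The average of $n$ independent copies of a variable in $[0,B]$ with mean $y$ falls below $y/2$ with probability at most $4B/(ny)$. There are two cases.

- Suppose $\int_{\{w\le\sqrt C\}}w\,dq\ge1/2$. Apply the inequality to $w(s_i)\mathbf 1\{w(s_i)\le\sqrt C\}$. The first average is at least $1/4$ with probability at least $0.99$.
- Otherwise, $\int_{\{w>\sqrt C\}}w\,dq\ge1/2$. A group member with $w>\sqrt C$ wins if median elimination succeeds and every other member has $w\le C^{3/8}$. By Markov's inequality, this has probability at least $0.99(1-C^{-1/8})\ge1/2$. Thus $w(t_j)/g\in[0,C/g]$ has mean at least $1/4$. The second average is at least $1/8$ with probability at least $0.99$.

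Now estimate $h$ to within one at all $O(C^{3/4})$ responses $s_i$ and $t_j$, simultaneously with probability at least $0.99$. By Hoeffding's inequality, this takes $O(C^{3/4}\lambda^2L)=O(C\lambda^2/L^2)$ reward calls. These estimates determine $ZS$ within a factor $e$, and hence determine $M$ to within $1+\log200$. The runs of median elimination also use $O(C\lambda^2/L^2)$ calls.

**Step 3: Combine the scales.** We intersect confidence intervals, as in Devroye et al. (2016). Let $\ell_j:=2^jL$ for $0\le j\le n$, where $n$ is the first index with $\ell_n\ge\lambda$. Let $Y_j$ be a median of $\lceil68\ell_j\rceil$ independent estimates, using Step 2 for $j=0$ and Step 1 at scale $\ell_j$ for $j\ge1$. Define

$$
I_0:=[Y_0-c_3,Y_0+c_3],\qquad I_j:=[Y_j-4\ell_j,Y_j+4\ell_j]\quad(1\le j\le n),\qquad I_{n+1}:=[-2\lambda,2\lambda].
$$

Hoeffding's inequality gives $\Pr(M\notin I_j)\le e^{-17\ell_j}$ for $j\le n$, and $M\in I_{n+1}$ always. Take the smallest $j$ for which $\bigcap_{i\ge j}I_i$ is nonempty, and let $\widehat M$ be the midpoint of that intersection.

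If every interval contains $M$, then $|\widehat M-M|\le2c_3$. If $j$ is the largest index whose interval misses $M$, then $M$ and $\widehat M$ both lie in $I_{j+1}$, so $|\widehat M-M|\le16\ell_j$. Therefore

$$
\mathbb E\,e^{|\widehat M-M|}\le e^{2c_3}+\sum_je^{-\ell_j}\le e^{2c_3}+1=:c_1.
$$

The number of reward calls is $O(\sum_jC\lambda^2/\ell_j)=O(C\lambda^2/L)$. The number of draws is $O(\sum_jC\ell_j)=O(C\lambda)$. □

### C.3 Persistent Bradley–Terry noise

*Proof of Corollary 4.3.* (a) Each comparison involves a new draw from $q$. Since $q$ has no atoms, almost surely no pair is compared twice, within or across runs. The transcript therefore has the same law as for a Bradley–Terry judge with independent repeats. The fitted reward of that judge is the centered $u$, and Theorem 4.2 applies.

(b) Conditional on its verdicts, the judge is deterministic. Let $G$ be its residual map, and put $\gamma:=\sigma'(R+1)$ and $\theta:=1-\gamma/2$. For each $s$, the quantity $G(u)(s)$ is a sum of independent centered terms with ranges of length $q(t)$. Hoeffding's inequality and a union bound give $\|G(u)\|_\infty\le\gamma\varepsilon$ with probability at least $1-\delta$.

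On this event, run (3) from $f_0=u$. Suppose $\|g_i\|_\infty\le\gamma\varepsilon\theta^i$ for all $i\le j$. Then $f_j$ and $f_{j+1}$ are uniformly within $\varepsilon\le1/2$ of $u$, so their oscillations are at most $R+1$. Hence $k_j\ge\gamma$, and (5) gives the same bound for $i=j+1$.

The iteration therefore converges to a zero $f$ of $G$ with $\|f-u\|_\infty\le\varepsilon$. Centering $f$ gives (A1) with parameter $R+1$. The density of its tilt is at most $Ce^{2\beta\varepsilon}\le eC$, which gives (A2). By Theorem 4.2, $\widehat\pi\propto qe^{\beta f}$.

Let $v:=\beta(f-u)$, and let $\pi_y\propto\pi^ue^{yv}$ for $y\in[0,1]$. Then

$$
J_u(\pi^u)-J_u(\widehat\pi)=\tau\,\mathrm{KL}(\widehat\pi\|\pi^u)=\tau\int_0^1y\operatorname{Var}_{\pi_y}(v)\,dy\le\frac{\beta\varepsilon^2}2.\qquad\square
$$

## D PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 5.1.* Write $\operatorname{kl}$ for the divergence between Bernoulli laws. Taylor's theorem for $\log(1+e^z)$ gives

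$$
\operatorname{kl}(\sigma(x),\sigma(y))=\tfrac12\sigma'(z)(x-y)^2\quad\text{for some }z\text{ between }x\text{ and }y. \tag{10}
$$

Parts (a) and (b) use the standard sequential change of measure (cf. Kaufmann et al., 2016). By the chain rule and data processing, $\mathrm{KL}(\pi^u\|\pi^{u'})$ is at most the expected sum, under $u$, of the divergences of the requested comparisons. Draws from $q$ contribute nothing, and neither do repeated requests to a persistent judge.

**Part (a).** Partition $[0,1]$ into $K:=\lfloor C\rfloor$ equal cells, and put $\Delta:=4\log K/\beta\le R$. Let $u_0:=0$. For $1\le j\le K$, let $u_j$ equal $\Delta$ on cell $j$ and zero elsewhere. All these instances have coverage at most $K\le C$. Moreover,

$$
\mathrm{KL}(\pi^{u_0}\|\pi^{u_j})=\log\frac{K-1+e^{\beta\Delta}}K-\frac{\beta\Delta}K\ge\frac{\beta\Delta}2-\log K=\log K.
$$

Let $N_j$ count the comparisons with exactly one response in cell $j$. By (10), $\log K\le(\Delta^2/8)\,\mathbb E_{u_0}N_j$. Each comparison is counted at most twice, so the expected total under $u_0$ is at least

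$$
\frac{4K\log K}{\Delta^2}=\frac{K\beta^2}{4\log K}\ge\frac{C\beta^2}{8\log C}.
$$

**Part (b).** Use two equal cells, with utility gap $R$ under $u$ and $R-1$ under $u'$. Both instances have coverage at most two. By (10), the output laws have divergence at least $\beta^2e^{-\beta R}/8$, while each comparison contributes at most $e^{1-R}/2$. Dividing gives the claim.

**Part (c).** Suppose the expected number of draws is at most $n$ on every admissible instance. Partition $[0,1]$ into $K$ equal cells, and assign independent uniform signs $v$ to the cells. Set $u:=\epsilon v$, with $\epsilon:=1/(2\beta)$. Every realization has range at most one and coverage at most $e$, so it is admissible. By exactness, the expected sign of the output tends to $\tanh(1/2)>0.46$ as $K\to\infty$.

Stop the sampler if it requests more than $N:=\lceil10n\rceil$ draws, and return its first draw in that case. By Markov's inequality, this lowers the expected sign by at most $0.2$. Generate the $N$ draws in advance and condition on their lying in distinct cells, an event whose probability tends to one. For large $K$, the expected sign of the output is still at least $1/4$.

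The signs $v_1,\ldots,v_N$ of the draws are now independent and uniform, and independent of the draws themselves. Let $\mathcal T$ denote all verdicts among the draws. The index of the output depends on the signs only through $\mathcal T$.

Let $D_i$ be the log-likelihood ratio of $\mathcal T$ for $v_i=1$ against $v_i=-1$, with the other signs $v_{-i}$ held at their true values. Then $\mathbb E[v_i\mid\mathcal T,v_{-i}]=\tanh(D_i/2)$, and so

$$
\frac14\le\mathbb E\max_i\mathbb E[v_i\mid\mathcal T]\le\frac12\,\mathbb E\max_i|D_i|.
$$

Given all signs, $D_i$ is a sum of $N-1$ independent terms in $[-2\epsilon,2\epsilon]$. By (10), each has mean at most $\epsilon^2/2$ in absolute value. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$
\mathbb E\max_i|D_i|\le\frac{N\epsilon^2}2+2\epsilon\sqrt{2N\log(2N)}.
$$

Hence $N\log(2N)=\Omega(\beta^2)$, which implies $n=\Omega(\beta^2/\log\beta)$. □
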